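# On Adaptivity in Differentially Private Inductive Logic Programming from Noisy Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Lantz, Naughton and Page make inductive logic programming private by adding geometric noise to counts. They call a hypothesis useful if it is the exact theory of a large part of the database, and they show that $\Omega(n)$ rows are needed for conjunctions over $n$ atoms. We ask how far this bound rises for algorithms that see the data only through such counts, in $r$ adaptive rounds with total privacy budget $\epsilon\le1$. For one round and constant privacy and utility parameters, the number of rows needed is $\exp(\tilde\Theta(n^{1/3}))$. For every fixed $r$ it is $\exp(n^{\Omega(1)})$, even when arbitrary predicates are counted and all rounds reuse the same rows. A polynomial number of rows requires $\Omega(\log\log n)$ rounds. In the other direction, $O(\log^5 n)$ rounds suffice to meet the original bound up to polylogarithmic factors, in polynomial time.

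## 1 Introduction

Inductive logic programming (ILP) derives logical theories from examples, which often describe individuals. Zeng, Lantz, Naughton and Page [1] began the study of ILP under differential privacy. They proposed a utility model, $\delta$-usefulness, and proved that the number of rows must grow at least linearly with the number $n$ of atoms. They also gave algorithms built from noisy counts. Their naïve search asks all its counts at once, and their relevance-aware search asks them level by level. The second does better in their experiments, but neither has a utility guarantee.

In this paper we ask whether noisy counts can attain the lower bound, and how much adaptivity this takes. One round may seem enough for conjunctions: count how often each atom fails, and assert the atoms that rarely fail. However, this disregards the rows in which those atoms fail. Further atoms may hold in all remaining rows, and completeness requires us to assert them too. A private algorithm cannot reliably tell "never fails" from "rarely fails," so it disregards more rows, and the process repeats.

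We show that no choice of counts removes this cascade cheaply. The table summarizes our results for constant $\epsilon\le 1$, constant $\delta\in(0,1)$ and success probability $2/3$.

| Rounds of noisy counts | Rows necessary | Rows sufficient |
|---|---|---|
| $1$ | $\exp(\Omega(n^{1/3}))$ | $\exp(O(n^{1/3}\log^2n))$ |
| fixed $r$ | $\exp(\Omega(n^{1/(3(2^r-1))}))$ | $\exp(O(n^{1/(r+2)}\log^2n))$ |
| $O(\log^5n)$ | $\Omega(n)$, by [1] | $O(n\log^8n)$ |

The new lower bounds concern algorithms built from noisy counts, not all private algorithms. They place no limit on the number of counts, the predicates counted, or the running time.

Section 2 recalls the setting and Section 3 defines count algorithms. Section 4 proves the lower bound, and Section 5 gives the algorithms. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Inductive Logic Programming

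We use the non-monotonic semantics [2] in the setting of the lower bound of [1], where rows and hypotheses are conjunctions over $n$ atoms. We record both by their complements. A *row* is the set $S\subseteq[n]$ of atoms that fail for an individual. A *hypothesis* is the set $U\subseteq[n]$ of atoms that it does not assert. A database $D$ is a multiset of $m\ge1$ rows.

A hypothesis $U$ is true in a row $S$ iff $S\subseteq U$. The valid and complete hypothesis of a database is therefore the union of its rows, and the utility model of [1] reads as follows.

**Definition 1.** *($\delta$-usefulness): $U$ is $\delta$-useful for $D$ iff it is the union of some $D'\subseteq D$ with at least $\delta m$ rows.*

Call $U$ *supported* if every $i\in U$ belongs to a row $S\subseteq U$ of $D$. The *loss* of $U$ is the number of rows not contained in $U$. Thus $U$ is $\delta$-useful iff it is supported and has loss at most $(1-\delta)m$.

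### 2.2 Differential Privacy

An algorithm is $\epsilon$-differentially private [3] if adding or removing a row changes the probability of each event by a factor of at most $e^\epsilon$. The geometric noise $G(\kappa)$ [4] takes the integer value $\sigma$ with probability proportional to $e^{-\kappa|\sigma|}$. It satisfies $\Pr(|G(\kappa)|>E)\le2e^{-\kappa E}$.

**Theorem 1.** *[1, Theorem 3] If an $\epsilon$-differentially private algorithm returns a $\delta$-useful hypothesis with probability at least $1-\eta$ on every database of $m$ rows, then*
$$(1-\delta)m+1\ge \frac{\ln(2^n(1-\eta))}{2\epsilon}.$$

## 3 Problem Formulation

The algorithms of [1] are assembled from the geometric mechanism and the composition property. We allow any use of these two tools.

**Definition 2.** *(Count algorithm): In each of $r$ rounds, the algorithm uses its coins and the earlier answers to choose finitely many predicates $q_c:2^{[n]}\to\{0,1\}$ and parameters $\kappa_c\in(0,1]$. It receives the answers $\sum_{S\in D}q_c(S)+G(\kappa_c)$, with independent noise. The cost of the round is $\max_S\sum_c\kappa_cq_c(S)$. The algorithm has budget $\epsilon$ if the costs always sum to at most $\epsilon$.*

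Such an algorithm is $\epsilon$-differentially private, since adding a row $S$ changes the probability of a transcript by a factor of at most $\exp(\sum_c\kappa_cq_c(S))$.

Algorithms 2 and 3 of [1] access their data in this way, with one round and with one round per search level, respectively. They score clauses on labelled examples. Our question is what the same kind of access can achieve under Definition 1.

## 4 Trade-off between Rounds and Utility

### 4.1 A Lower Bound on the Number of Rows

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\delta>0$ and $\epsilon\le1$. If an $r$-round count algorithm with budget $\epsilon$ returns a $\delta$-useful hypothesis with probability at least $2/3$ on every database of $m$ rows, then*
$$\ln(2m)\ \ge\ c\,r^{-5}\,n^{1/(3(2^r-1))}.$$
*In particular, if $m\le\exp((\log n)^{O(1)})$, then $r\ge(1-o(1))\log_2\log_2n$.*

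The algorithm may know $m$, and $\delta$ may be as small as $1/m$. The bound also holds for any propositional hypothesis language that contains the atoms, because a valid and complete theory of $D'$ determines which atoms hold throughout $D'$.

The proof wraps a secret bit in $r$ layers, each with a random key. Given the keys, any nonempty union of rows reveals the bit. However, each round of counts can remove only one layer.

We use the following notation for measures on the subsets of a finite set. The total mass of $\mu$ is $\|\mu\|$, and $\mu(g)$ is the integral of $g$. The unit mass on the empty set is $I$. For measures on disjoint ground sets, $\mu\otimes\nu$ is the product measure, viewed as a measure on unions.

Fix an integer $d\ge1$. Write $\mu\approx\nu$ if $\mu\{y:T\subseteq y\}=\nu\{y:T\subseteq y\}$ whenever $|T|\le d$. Equivalently, $\mu$ and $\nu$ agree on all polynomials of degree at most $d$. This relation is preserved by linear combinations and by $\otimes$.

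### 4.2 An Encoding That Survives Unions

We first imitate the empty set by nonempty sets. The interpolation at squares follows the dual polynomial for OR [5].

**Lemma 1.** *Let $b\ge5$ be an integer and $k=1+bd^2$. There are nonnegative measures $P,Q$ on the nonempty subsets of $[k]$ with $P\approx I+Q$ and $\|Q\|\le5/b$.*

*Proof.* Let $w_j=1+bj^2$ for $0\le j\le d$. Every polynomial $p$ of degree at most $d$ satisfies $p(0)=\sum_jL_jp(w_j)$, where $L_j=\prod_{i\ne j}w_i/(w_i-w_j)$. Clearly $L_0>0$. For $j\ge1$,
$$|L_j|=\frac1{bj^2}\prod_{\substack{1\le i\le d\\ i\ne j}}\Big(1+\frac1{bi^2}\Big)\frac{i^2}{|i^2-j^2|}\le\frac{e^{1/3}}{bj^2}\cdot\frac{2\,(d!)^2}{(d-j)!\,(d+j)!}\le\frac{2e^{1/3}}{bj^2}.$$
Here we used $\sum_i i^{-2}<5/3$, which also gives $\sum_{j\ge1}|L_j|\le5/b$.

Give weight $L_j$ to the uniform distribution on the $w_j$-subsets of $[k]$. Let $P$ and $Q$ be the positive and negative parts of this signed measure. A uniform $w$-subset contains $T$ with probability $\binom w{|T|}/\binom k{|T|}$. This is a polynomial in $w$ of degree $|T|$, whose value at $0$ is $1$ if $T=\emptyset$ and $0$ otherwise. Hence $P-Q\approx I$. ∎

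Let $X$ be a set of size $N$. Apply Lemma 1 with $b=25N$, and put $Z=[d]\times X\times[k]$, so that $|Z|\le26N^2d^3$. We view $Z$ as $d$ ordered *blocks*, each with one *pool* of size $k$ for every element of $X$.

For $y\subseteq Z$, let $\mathrm{head}(y)\subseteq X$ be the set of pools that $y$ meets in the first block that it meets, with $\mathrm{head}(\emptyset)=\emptyset$. Heads have the following property.

(∗) *If $y_1,\dots,y_t$ are nonempty and $t\ge1$, then $\mathrm{head}(\bigcup_i y_i)$ is the union of a nonempty subfamily of the sets $\mathrm{head}(y_i)$.*

Indeed, take those $y_i$ that start in the earliest block. The next lemma expresses the cascade described in the introduction.

**Lemma 2.** *For each nonempty $x\subseteq X$ there is a distribution $\mathrm{Enc}(x)$ on the subsets of $Z$ such that:*

1. *$\mathrm{Enc}(x)\approx\mathrm{Enc}(x')$ for all nonempty $x,x'$;*
2. *a sample from $\mathrm{Enc}(x)$ has head $x$ with probability at least $1-4^{-d}$.*

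*Proof.* We first define measures on one block. Let $P_x$ be the product that has $P$ on the pools in $x$ and $I$ on the others. Let $I+Q_x$ be the product that has $I+Q$ on the pools in $x$ and $I$ on the others. Put $R=Q_X$. Expanding the products gives
$$P_x\approx I+Q_x,\qquad 0\le Q_x\le R,\qquad \|R\|\le\Big(1+\frac1{5N}\Big)^N-1\le\frac14 .$$

Define nonnegative measures on the first $i$ blocks by $A_0=I$, $B_0=0$ and
$$A_{i+1}=I\otimes P_x+A_i\otimes(R-Q_x)+B_i\otimes Q_x,\qquad B_{i+1}=A_i\otimes R .$$
By induction $A_i-B_i\approx I$, because
$$A_{i+1}-B_{i+1}=I\otimes P_x-(A_i-B_i)\otimes Q_x\approx I\otimes(P_x-Q_x)\approx I.$$
It follows that $A_{i+1}\approx I+A_i\otimes R$. Hence $A_i\approx F_i$, where $F_0=I$ and $F_{i+1}=I+F_i\otimes R$. The measures $F_i$ do not depend on $x$, and $\|A_d\|=\|F_d\|\ge1$. So $\mathrm{Enc}(x)=A_d/\|A_d\|$ satisfies the first claim.

Let $e_i$ be the larger of the masses that $A_i$ and $B_i$ give to sets whose head is not $x$. Then $e_0=1$. The measure $I\otimes P_x$ is concentrated on sets with head $x$. A set with head $x$ keeps that head when a block is appended. The recursion therefore gives $e_{i+1}\le\|R\|e_i$, and so $e_d\le4^{-d}$. ∎

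### 4.3 Hiding the Encoding from Arbitrary Predicates

Lemma 2 hides $x$ from polynomials of low degree. To hide it from all predicates, we use Sherstov's pattern matrix construction [8]. We include the short calculation.

Let $X'=Z\times\{1,2\}\times\{0,1\}$. A *key* $\pi$ consists of independent uniform pairs $(v_z,w_z)\in\{1,2\}\times\{0,1\}$ for $z\in Z$. Given $y\subseteq Z$, draw $u\in\{0,1\}^{Z\times\{1,2\}}$ uniformly, subject to the condition that $u_{z,v_z}=w_z$ iff $z\in y$. Output the nonempty set
$$S=\{(z,v,u_{z,v}):z\in Z,\ v\in\{1,2\}\}\subseteq X'.$$
Write $H_\pi\mu$ for the law of $S$ when $y\sim\mu$. The map $\pi^{-1}(S)=\{z:(z,v_z,w_z)\in S\}$ recovers $y$ and commutes with unions.

**Lemma 3.** *If $\mu\approx\nu$ are distributions and $g:2^{X'}\to[0,1]$ is fixed, then*
$$\mathbb E_\pi\big|H_\pi\mu(g)-H_\pi\nu(g)\big|\le2^{(1-d)/2}.$$

*Proof.* Regard $g$ as a function of $u$, with Fourier coefficients $\hat g$. For $T\subseteq Z$, let $T^v=\{(z,v_z):z\in T\}$, and let $\psi(T)$ be the integral of $(-1)^{|T\cap y|}$ against $\mu-\nu$. Characters not of the form $T^v$ have mean zero. The difference therefore equals
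$$\sum_T\hat g(T^v)\,\psi(T)\,(-1)^{\sum_{z\in T}(w_z+1)}.$$
Its mean square over $w$ is $\sum_T\hat g(T^v)^2\psi(T)^2$. We have $|\psi(T)|\le2$, and $\psi(T)=0$ for $|T|\le d$. A fixed set of more than $d$ coordinates has the form $T^v$ with probability at most $2^{-d-1}$ over $v$. By Parseval's identity, the mean square over $\pi$ is at most $2^{1-d}$. ∎

### 4.4 One Layer per Round

All rounds reuse the same rows, so the rows are dependent once we condition on earlier answers. We handle this by splitting each noise variable into $r$ shares and spending one share in each step of an induction.

**Lemma 4.** *Let $\pi_1,\dots,\pi_{r+1}$ be independent random keys with finite ranges. For $1\le j\le r+1$, let $\mu_j$ be a distribution on rows determined by $\pi_1,\dots,\pi_j$. Put $\Gamma=100me^{3r}$. Suppose that for all $j<l$, all $g:2^{[n]}\to[0,1]$ and all values of the keys other than $\pi_j$,*
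$$\mathbb E_{\pi_j}|\mu_l(g)-\mu_j(g)|\le\xi\le\Gamma^{-6r^4}.\tag{1}$$
*Run an $r$-round count algorithm with budget at most $1$ on $m$ independent rows from $\mu_{r+1}$, or on $m$ independent rows from $\mu_r$. The two joint laws of the keys and the output are within total variation distance $1/25$.*

*Proof.* We may fix the coins of the algorithm.

*Splitting the noise.* For a query $c$, draw $\lambda_c$ from the exponential distribution with mean $\theta_c=1/(4\sinh^2(\kappa_c/2))$, and put $\nu_c=\lambda_c/r$. Given $\lambda_c$, draw independent Poisson variables $N_c^0$ with mean $\lambda_c$ and $N_c^1,\dots,N_c^r$ with mean $\nu_c$. The variable $N_c^1+\dots+N_c^r-N_c^0$ has characteristic function $1/(1+\theta_c(2-2\cos t))$, which is that of $G(\kappa_c)$. We generate all noise in this way.

*Removing exposed rows.* For a row $S$ and a given round, let
$$\Lambda(S)=\prod_{c:\,q_c(S)=1}(1+1/\nu_c).$$
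Since $\mathbb E\lambda_c^{-1/2}<1.8\,\theta_c^{-1/2}$ and $\kappa_c\le1$, we have $\mathbb E(1+1/\nu_c)^{1/2}\le1+2\sqrt r\,\kappa_c$. The round costs at most $1$, so $\mathbb E\Lambda(S)^{1/2}\le e^{2\sqrt r}$.

Call $S$ *exposed* in the round if $\Lambda(S)>\Gamma^2$. The $\lambda_c$ are drawn afresh in each round. By Markov's inequality, the probability that some row of the database is ever exposed is at most $mre^{2\sqrt r}/\Gamma\le1/100$.

From now on, we answer with the predicates $q'_c$ that vanish on exposed rows and agree with $q_c$ elsewhere. This changes each of the two laws by at most $1/100$.

*The induction.* Let $V_k$ consist of all the keys and the following data for each query $c$ of the first $k$ rounds: its answer, $\lambda_c$, and the shares $N_c^l$ with $l>k$. Say that a row has *type* $l$ if it is drawn from $\mu_l$, independently of the other rows given the keys.

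Consider databases of at most $m$ rows, with any fixed types that are all at least $k$. Let $t_k$ be the largest total variation distance between the law of $V_k$ and its law after all types are changed to $k$. Since $V_0$ contains only the keys, we set $t_0=0$. It suffices to show that $t_r\le2/100$.

Fix $k\ge1$. We change the types one row at a time. Consider a step that changes one row from type $l>k$ to type $k$, and let $S$ denote the value of this row. Let $\Omega$ consist of the keys, the other rows, and the following data for each query of the first $k$ rounds: $\lambda_c$, all $N_c^j$ with $j\ne k$, and
$$w_c=N_c^k+q'_c(S).$$
The answers, the queries and $V_k$ are functions of $\Omega$.

Let $\mathbb E_\perp$ refer to the experiment in which this row is absent, so that $w_c=N_c^k$. Adding $1$ to a Poisson variable with mean $\nu$ multiplies the probability of the value $w$ by $w/\nu$. Multiplying over the rounds, the law of $\Omega$ for a fixed $S$ has density
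$$g(S)=\prod_{c:\,q'_c(S)=1}w_c/\nu_c$$
with respect to that experiment. The step therefore changes the law of $V_k$ by at most
$$\tfrac12\,\mathbb E_\perp|\mu_l(g)-\mu_k(g)|.\tag{2}$$

*Bounding (2).* Let $p=r+1$, $M=\Gamma^{rp^2+r}$ and $\bar g=\min(g,M)$. When the row is absent, the function $g$ is determined by the part of $V_{k-1}$ other than the keys, together with fresh randomness from round $k$. This is because $V_{k-1}$ includes the shares $N_c^k$ of the earlier rounds.

If the other rows all had type $k-1$, or if $k=1$, then $\pi_k$ would be independent of $g$ and the other keys jointly. By (1) and the definition of $t_{k-1}$,
$$\mathbb E_\perp|\mu_l(\bar g)-\mu_k(\bar g)|\le M(\xi+t_{k-1}).$$

A Poisson variable $N$ with mean $\nu$ satisfies $\mathbb EN^p\le\nu(\nu+1)\cdots(\nu+p-1)$, since Stirling numbers of the second kind are at most the unsigned ones of the first kind. Hence $\mathbb E(N/\nu)^p\le(1+1/\nu)^{p^2/2}$.

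Fix $S$ and the keys. Given the past and the $\lambda_c$ of a round, that round's factor of $g(S)$ has $p$-th moment at most $\Gamma^{p^2}$. Indeed, either $\Lambda(S)\le\Gamma^2$ or the factor is $1$. Thus
$$\mathbb E_\perp[g(S)-\bar g(S)]\le M^{1-p}\,\mathbb E_\perp g(S)^p\le\Gamma^{rp^2}M^{1-p}=M(\Gamma M)^{-r}.$$

Finally, $\xi\le(\Gamma M)^{-r}$ because $r(rp^2+r+1)\le6r^4$. Summing (2) over at most $m$ steps gives
$$t_k\le mM\big(t_{k-1}+2(\Gamma M)^{-r}\big).$$
Therefore $t_r\le2r(m/\Gamma)^r\le2/100$. ∎

### 4.5 Proof of the Lower Bound

*Proof of Theorem 2.* Let $\Gamma$ be as in Lemma 4, and let $d=\lceil13r^4\log_2\Gamma\rceil=O(r^5\ln(2m))$. Put $X_r=\{0,1\}$. For $j=r,\dots,1$, let $X_{j-1}$ be the set $X'$ that Sections 4.2 and 4.3 build from $X=X_j$. Then $|X_{j-1}|\le104d^3|X_j|^2$, so
$$|X_0|\le2(208d^3)^{2^r-1}\le(8d)^{3(2^r-1)}.$$
We show that $n\ge|X_0|$ is impossible, which gives the stated inequality. Suppose otherwise, and identify $X_0$ with a subset of $[n]$.

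Choose independent keys $\pi_1,\dots,\pi_r$ and a uniform bit $a=\pi_{r+1}$. Let $K_j$ be the random map from nonempty subsets of $X_j$ to nonempty subsets of $X_{j-1}$ that applies $\mathrm{Enc}$ and then $H_{\pi_j}$. Given the keys, define
$$\mu_j=\text{law of }K_1\cdots K_j(X_j)\quad(j\le r),\qquad\mu_{r+1}=\text{law of }K_1\cdots K_r(\{a\}).$$

For $j<l$, the distributions $\mu_j$ and $\mu_l$ differ only in the input to $K_j$, and that input does not depend on $\pi_j$. By Lemma 2, the two laws obtained after $\mathrm{Enc}$ are related by $\approx$. Apply Lemma 3 to the function $S\mapsto\mathbb E\,g(K_1\cdots K_{j-1}(S))$, which does not depend on $\pi_j$ either. This gives (1) with $\xi=2^{(1-d)/2}\le\Gamma^{-6r^4}$.

Decode the algorithm's output by applying $\mathrm{head}\circ\pi_j^{-1}$ for $j=1,\dots,r$ in turn. Draw the $m$ rows from $\mu_{r+1}$. With probability at least $1-mr4^{-d}\ge0.99$, all $mr$ applications of $\mathrm{Enc}$ produce the correct head.

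Suppose this happens and the output is $\delta$-useful. The output is then the union of a nonempty family of rows. By (∗), the $j$-th decoding step yields the union of a nonempty family of the inputs to $K_j$. The last step therefore yields $\{a\}$. So decoding gives $\{a\}$ with probability at least $2/3-0.01$.

By Lemma 4, decoding also gives $\{a\}$ with probability at least $2/3-0.05>1/2$ when the rows come from $\mu_r$. In that experiment, $a$ is independent of the output and $\pi_1,\dots,\pi_r$ jointly. This is a contradiction.

For the last assertion, suppose that $r\le\log_2\log_2n$ and $\ln m\le(\log n)^{O(1)}$. Taking logarithms in the inequality gives $2^r=\Omega(\log n/\log\log n)$. ∎

## 5 Differentially Private ILP Algorithms

In this section we show that the exponent $1/3$ in Theorem 2 is optimal for one round, and that polylogarithmically many rounds remove the superpolynomial cost. Throughout, $n\ge2$, $\epsilon\le1$ and $\eta\in(0,1)$.

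### 5.1 An Algorithm with Few Rounds

**Theorem 3.** *For every $r\ge1$ there is an $r$-round count algorithm with budget $\epsilon$ that, on every database, returns with probability at least $1-\eta$ a supported hypothesis of loss at most*
$$\exp\big(O(r\,n^{1/(r+2)}\log^2n)\big)\cdot\ln(2/\eta)/\epsilon .$$

The algorithm finds a band of frequencies that contains few atoms. Atoms below the band are cheap to assert, and atoms above it remain supported. In the last round, we treat the band by approximate inclusion–exclusion [10].

*Proof.* Let $L=\lceil n^{1/(r+2)}\rceil$, $B=13n^2$ and $d=L\lceil\log_2(2B)\rceil$. We ask at most $\bar q=rn+(n+1)^{d+1}$ counts, each with $\kappa=\epsilon/\bar q$. With probability at least $1-\eta$, all errors are at most $E=(\bar q/\epsilon)\ln(2\bar q/\eta)$. Assume that this holds.

*Passing to a band.* Suppose that there are $n'\le n$ atoms and that $\theta_0\ge E$ is given. Let $\hat f_i$ be the noisy number of rows containing $i$, and let $\theta_j=B^j\theta_0$. Choose $0\le j<L$ such that the band $M=\{i:\theta_j<\hat f_i\le\theta_{j+1}\}$ has at most $n'/L$ atoms. Call the atoms below and above the band *low* and *high*. At most $2n\theta_j$ rows contain a low atom.

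Let $D_M$ consist of the sets $S\cap M$, for the rows $S$ with no low atom. Counts on $D_M$ are counts on $D$. Suppose that we find $U'\subseteq M$ that is supported in $D_M$ and has loss at most $10n^2\theta_j$ there. Add all high atoms to $U'$. The result has loss at most $12n^2\theta_j\le B^L\theta_0$ in $D$. Each high atom lies in more than $\theta_{j+1}-E\ge12n^2\theta_j$ rows, so the result is supported.

*The last round.* Suppose that $n'\le L^3$. For every $T$ with $|T|\le d+1$, ask for the number $\mathrm{cnt}(T)$ of rows containing $T$. Choose a band with $\theta_0=(2n+1)^dE$. It has at most $L^2$ atoms.

Let $C_d$ be the Chebyshev polynomial of degree $d$, and put
$$p(w)=C_d\big(1+(1-w)/L^2\big)\big/C_d\big(1+1/L^2\big).$$
Since $C_d(1+1/L^2)\ge\frac12(1+1/L)^d\ge B$, we have $p(0)=1$ and $|p(w)|\le1/B$ for $1\le w\le L^2$. Write $p(w)=\sum_{h\le d}\beta_h\binom wh$. The $\beta_h$ are the finite differences of $p$ at $0$, so $|\beta_h|\le2^h$ for $h\le L^2$. For $A\subseteq M$ and $i\in M\setminus A$,
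$$\sum_{S\in D:\,i\in S}p(|S\cap A|)=\sum_{T\subseteq A,\ |T|\le d}\beta_{|T|}\,\mathrm{cnt}(T\cup\{i\}).$$

Evaluate the right side with the noisy counts. This estimates the number of rows of $D_M$ that contain $i$ and avoid $A$. The noise contributes an error of at most $\theta_0$, the polynomial at most $2\theta_j$, and the rows with low atoms at most $2n\theta_j$. The total error is at most $5n\theta_j$.

Start with $A=\emptyset$. While some $i\in M\setminus A$ has an estimate of at most $5n\theta_j$, add it to $A$. This needs no further counts, and each addition loses at most $10n\theta_j$ rows of $D_M$. At the end, $U'=M\setminus A$ is supported in $D_M$ and has loss at most $10n^2\theta_j$ there. One round thus achieves loss at most $B^L(2n+1)^dE$.

*The earlier rounds.* In each of the first $r-1$ rounds, choose a band and recurse on $D_M$. Take $\theta_0$ to be the loss bound of the recursive call. After these rounds at most $n/L^{r-1}\le L^3$ atoms remain. The total loss is at most $B^{rL}(2n+1)^dE$, as required. ∎

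### 5.2 A Nearly Optimal Algorithm

**Theorem 4.** *There is a polynomial-time count algorithm with budget $\epsilon$ and $O(\log^5n)$ rounds that, on every database, returns with probability at least $1-\eta$ a supported hypothesis of loss $O(n\log^7n\cdot\ln(n/\eta)/\epsilon)$.*

For constant $\eta$, this matches Theorem 1 up to polylogarithmic factors. To keep the sensitivity small, each row divides one unit of support among its atoms. We balance this support by proportional allocation [12].

Set $\ell=\lceil\log_2n\rceil+1$ and $\zeta=1/(50\ell)$. The other parameters are
$$W=\lceil\log_{1+\zeta}(n/\zeta)\rceil,\quad J=\lceil\log_2(n/\zeta)\rceil,\quad K=(\ell+4)/\zeta,\quad T=KW+1,$$
$$u=\frac{(J+1)\ell T}{\epsilon}\ln\frac{2n(J+1)\ell T}{\eta},\qquad\lambda_p=u/\zeta-10pu.$$

The algorithm keeps a set $U$ and an integer level $h_i$ for each $i\in U$. A row $S\subseteq U$ gives each $i\in S$ the *share* $(1+\zeta)^{h_i}/\sum_{i'\in S}(1+\zeta)^{h_{i'}}$. The *load* of $i$ is the sum of its shares. Its *rounded load* is the same sum with each share rounded down to a multiple of $2^{-J}$.

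---
**Algorithm 1** Diff. Private ILP by Load Balancing

**Input:** database $D$; privacy parameter $\epsilon$; failure probability $\eta$
**Output:** a hypothesis $U$

```
U = [n]
for p = 0 to ℓ−1 do
    h_i = 0 for all i in U
    repeat T times
        estimate the rounded loads of all i in U by one round of noisy counts
        raise h_i by 1 for every i whose estimate is below λ_p − 7u
    A_j = { i in U : h_i > jW } for j = 0, ..., K
    choose j < K that minimizes |A_j \ A_{j+1}|
    U = U \ A_{j+1}
return U
```
---

*Proof of Theorem 4.* For each atom $i$ and each $b\in\{0,\dots,J\}$, count the rows $S\subseteq U$ whose rounded share to $i$ has digit $1$ in the binary place $2^{-b}$. Use $\kappa=2^{-b}\epsilon/(\ell T)$. The shares of a row sum to at most $1$, so a round costs at most $\epsilon/(\ell T)$. There are $\ell T=O(\log^5n)$ rounds, each taking polynomial time.

Estimate a rounded load by summing its answers with weights $2^{-b}$. By a union bound, all estimates have error at most $u$ with probability at least $1-\eta$. Assume that this holds.

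Let $N_U(A)$ be the number of rows that are contained in $U$ and meet $A$, and let $z_p=n2^{-p}$. We prove that at the start of phase $p$,
$$N_U(A)\ge\lambda_p(|A|-z_p)\quad\text{for all }A\subseteq U.\tag{3}$$
This is trivial for $p=0$. For $p=\ell$ we have $z_\ell<1$ and $\lambda_\ell>0$, so (3) for singletons shows that the output is supported.

Consider phase $p$. In one round, a share changes by a factor of at most $1+\zeta$. It cannot decrease if its atom is raised, and it cannot increase otherwise. This has two consequences at the end of the phase.

(a) If $h_i<T$, consider the last round in which $i$ was not raised. The final load of $i$ is at least $(\lambda_p-8u)/(1+\zeta)\ge\lambda_p-9u$.

(b) If $h_i>0$, consider the last round in which $i$ was raised. Any $N$ rows give $i$ a final load of at most $(1+\zeta)(\lambda_p-6u+2^{-J}N)$.

A row that meets $A_{j+1}$ gives at most $(1+\zeta)^{-W}\le\zeta/n$ to each atom outside $A_j$. Apply (b) to the $N=N_U(A_{j+1})$ such rows, and sum over $A_j$:
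$$(1-\zeta)N\le(1+\zeta)\big((\lambda_p-6u)|A_j|+\zeta N\big).$$
Since $\zeta\le1/100$ and $\zeta\lambda_p\le u$, we obtain
$$N_U(A_{j+1})\le(1+4\zeta)(\lambda_p-6u)|A_j|\le(1-\zeta)\lambda_p|A_j|.\tag{4}$$

By (3) and (4), $|A_{j+1}|\le z_p+(1-\zeta)|A_j|$. Hence $|A_{\ell/\zeta}|\le z_p/\zeta+ne^{-\ell}\le2z_p/\zeta$. The next $4/\zeta$ differences $A_j\setminus A_{j+1}$ are disjoint subsets of this set. So the chosen $j$ satisfies $|A_j\setminus A_{j+1}|\le z_p/2=z_{p+1}$.

By (4), removing $A_{j+1}$ loses at most $\lambda_0|A_j|\le\lambda_0n$ rows. These rows give at most $(\zeta/n)\lambda_0n=u$ to any atom outside $A_j$. By (a), every such atom receives at least $\lambda_p-10u=\lambda_{p+1}$ from the surviving rows. Each row gives at most $1$ in total, and at most $z_{p+1}$ atoms of $A_j$ remain. This proves (3) for $p+1$.

Phase $p$ loses at most $\lambda_0(|A_{j+1}|+z_{p+1})$ rows, and the sets removed in different phases are disjoint. The total loss is at most $2n\lambda_0=O(n\log^7n\cdot\ln(n/\eta)/\epsilon)$. ∎

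## 6 Related Work

The utility model and the use of noisy counts for ILP are due to Zeng et al. [1]. Accuracy up to dropping rows was later studied by Bansal et al. [21] and, for linear spans, by Kaplan et al. [22]. We know of no earlier lower bound for $\delta$-usefulness that depends on the number of rounds.

Adaptivity has been studied extensively under local privacy. Kasiviswanathan et al. [13] separated interactive from non-interactive protocols, using a key that must be learned first. Daniely and Feldman [14] proved a lower bound of $2^{\Omega(n^{1/3})}$ for non-interactive learning of decision lists; see also [15]. Joseph, Mao and Roth [16] proved a round hierarchy for protocols that query each individual once. These results do not give Theorem 2. A count algorithm adds noise to sums and reuses its rows. Moreover, conjunctions are PAC learnable by non-adaptive statistical queries [17], so the difficulty here comes from the utility model.

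Cheu and Ullman [9] proved lower bounds for pan-private and shuffle protocols by changing the rows one at a time. Lemma 4 starts from their hybrid argument and extends it to several rounds of counts on the same rows. Asi et al. [18] prove lower bounds for private selection from Gaussian-noised aggregates. Splitting noise into Poisson shares is familiar from distributed noise generation [23].

The priority order of the blocks in Lemma 2, and its exponent $1/3$, are modelled on the decision list lower bounds of Beigel [6] and of Buhrman, Vereshchagin and de Wolf [7]. Our encoding must in addition be a distribution on unlabelled rows that can be decoded from any nonempty union. This is the property that lets us iterate it.

On the algorithmic side, Thaler, Ullman and Vadhan [11] used Chebyshev polynomials to release marginals privately. The update rule of Algorithm 1 and facts (a) and (b) are adapted from Agrawal, Zadimoghaddam and Mirrokni [12]. Noisy load balancing has been used for private cores and densest subgraphs of graphs [19] [20].

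## 7 Conclusion

We have shown that the utility of noisy counts for private ILP depends sharply on adaptivity. For one round of counts and constant parameters, the linear bound of [1] rises to $\exp(\tilde\Theta(n^{1/3}))$, and it stays superpolynomial for every fixed number of rounds. With polylogarithmically many rounds, it is tight up to polylogarithmic factors.

Two gaps remain. For fixed $r\ge2$, our exponents $1/(3(2^r-1))$ and $1/(r+2)$ do not match. Also, the number of rounds needed with polynomially many rows lies between $\Omega(\log\log n)$ and $O(\log^5n)$, and we have not determined it.
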